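# Analysis of the Forgetting of Individual Examples in Continual Learning under a Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a sequence of tasks can lose two things: its accuracy on an old task, and the trace of the examples from which it learned that task. For latent space regression with randomly rotated tasks, accuracy is known to survive a second task when the number of parameters $p$ is large compared with the number of examples $n$. We ask whether the examples survive as well. We compute the advantage of the optimal membership inference attack that sees the final weights but not the rotations. For $p\gg n$ and signal-to-noise ratio $\gamma$, a second task lowers this advantage from $1$ to $\sqrt{(p+\gamma n^2)/(p+5\gamma n^2)}$, even though it consists of the same examples. Thus linear overparameterization preserves the task, while preserving the examples takes quadratic overparameterization. We also determine how many tasks it takes to forget an example. Examples are forgotten long before the task when $n\ll p\ll\gamma^2n^4$, and they are never forgotten when $p\gg\gamma^2n^4$. The proof rests on a non-asymptotic comparison between rotated tasks and Gaussian noise that holds for arbitrary data.

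## 1 Introduction

In continual learning a model is trained on several tasks in turn, and later training can undo earlier training (French, 1999). Much of the theory concerns linear regression, where training to convergence is an orthogonal projection (Evron et al., 2022; Lin et al., 2023). One line of work models permutation benchmarks by rotating a fixed data set at random (Goldfarb and Hand, 2023; Goldfarb et al., 2024). In the latent space model of Hastie et al. (2022), Goldfarb and Hand (2025) proved that a sufficiently overparameterized model learns a first task well and retains it after a rotated second task. All of these works measure forgetting by a loss.

A loss does not tell us whether the weights still reveal individual training examples. Jagielski et al. (2023) proposed measuring this second kind of forgetting with membership inference attacks. They observed it in deep networks, proved it for stochastic gradient descent on mean estimation, and noted that it need not agree with catastrophic forgetting. Their setting has a single task. Also for a single task, Tan et al. (2022) showed that overparameterization makes linear regression more vulnerable to an attacker who does not see labels. Feldman et al. (2018) bounded how later iterations hide earlier examples when an algorithm injects noise, and Michel et al. (2026) study attacks on sequences of model updates.

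In this paper, we compare the two kinds of forgetting in the model of Goldfarb and Hand (2025). No noise is injected in this model, and every later task contains every example again, in rotated form. Since the risk barely moves, one might expect the examples to be retained too. We show that over a wide range of overparameterization they are not.

Informally, our results are as follows. Task A has $n$ examples, $p$ observed features, $d\ll n$ latent features and signal-to-noise ratio $\gamma\gg1/n$. The model is trained on task A and then on $T$ random rotations of it, which gives weights $\hat\beta_T$. Let $R$ be the risk on task A, normalized so that $R(0)=1$. Let $\mathrm{Adv}_T\in[0,1]$ be the advantage over random guessing of the best test for which of two candidate examples was used. Let $T_*$ be the number of tasks at which this advantage disappears. For $p\gg n$,

$$R(\hat\beta_T)\approx\left(1-e^{-Tn/p}\right)^2, \tag{1}$$

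$$\mathrm{Adv}_0=1,\qquad \mathrm{Adv}_1\approx\sqrt{\frac{p+\gamma n^2}{p+5\gamma n^2}}, \tag{2}$$

$$T_*\asymp\begin{cases}1, & p\lesssim\gamma n^2,\\ p/(\gamma n^2), & \gamma n^2\lesssim p\lesssim\gamma n^3,\\ p^2/(\gamma^2n^5), & \gamma n^3\lesssim p\ll\gamma^2n^4,\\ \infty, & p\gg\gamma^2n^4.\end{cases} \tag{3}$$

Equation (1) is a baseline: the task is retained through about $p/n$ later tasks. Decay at this rate is familiar from Lin et al. (2023). Equations (2) and (3) are our main contribution. Throughout the range $n\ll p\ll\gamma n^2$, a single task lowers the advantage to the constant $1/\sqrt5$, and added parameters do not change it. In the first three ranges of (3), examples are forgotten while the risk is still near zero. In the last range the order is reversed.

The main technical step is a total variation estimate that holds for any data. It shows that rotated tasks hide the direction of the first solution exactly as Gaussian noise of an explicit variance would. Measuring privacy against a Gaussian shift follows Dong et al. (2022). That a random linear map can itself provide privacy goes back to Blocki et al. (2012), and a dimension threshold of order $n^2$ is known for tracing individuals from noisy means (Dwork et al., 2015). One of our lemmas spreads a perturbation over many steps, an idea from Feldman et al. (2018) and Altschuler and Chewi (2023). We know of no earlier result that determines example memory in a multi-task model of this kind.

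Section 2 defines the model and the attack. Section 3 states the results, and Section 4 discusses their limits. Proofs are in Appendix A.

## 2 Latent Space Regression Model

### 2.1 Single-Task Model

An example $(x,y)$ is generated by

$$z\sim\mathcal N(0,I_d),\qquad u\sim\mathcal N(0,I_p),\qquad x=Wz+u,\qquad y=z^\top\theta,$$

where $z$ and $u$ are independent and $W^\top W=p\gamma I_d$. We normalize $\|\theta\|=1$ and write $\Sigma=WW^\top+I_p$. The risk of weights $\beta$ is

$$R(\beta)=\mathbb E(y-x^\top\beta)^2=\|W^\top\beta-\theta\|^2+\|\beta\|^2 .$$

A training set $S$ consists of $n<p$ independent examples, with data matrix $X\in\mathbb R^{n\times p}$ and labels $\mathbf y$. Gradient descent from zero converges to the minimum norm interpolant $h=X^\top(XX^\top)^{-1}\mathbf y$. Let $P$ be the orthogonal projection onto the row space of $X$.

### 2.2 Multi-Task Model

Let $O_1,\dots,O_T$ be independent uniformly random orthogonal matrices. Task $t$ has data $(XO_t^\top,\mathbf y)$. Training on each task to convergence, starting from the previous weights, gives

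$$\hat\beta_0=h,\qquad \hat\beta_t=(I-P_t)\hat\beta_{t-1}+O_th,\qquad P_t=O_tPO_t^\top. \tag{4}$$

The weights $\hat\beta_0$ and $\hat\beta_1$ are the estimators $\hat\beta_A$ and $\hat\beta_{BA}$ of Goldfarb and Hand (2025). For fixed $n$, $p$ and $T$, the law of $\hat\beta_T$ given $S$ depends only on $h$ (Lemma 5). We denote it by $\nu_h$.

### 2.3 Memory of a Single Example

Let $S'$ be obtained from $S$ by replacing one example $(x,y)$ with an independent example $(x',y')$, and let $h'$ be its interpolant. A fair coin selects $S$ or $S'$, and all $T+1$ tasks are built from the selected set.

An attacker sees $W$, $\theta$, both training sets and $\hat\beta_T$, but not the rotations, and guesses the coin. This is an informed attacker in the sense of Balle et al. (2022). Its advantage is $2\Pr(\text{correct})-1$ (Yeom et al., 2018). The best possible advantage is

$$\mathrm{Adv}_T=\mathbb E\,d_{\mathrm{TV}}(\nu_h,\nu_{h'}).$$

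Since $h\ne h'$ almost surely, $\mathrm{Adv}_0=1$. We say that an example is *forgotten* if $\mathrm{Adv}_T\to0$.

## 3 Main Result

Our main result answers three questions:

- How well can an example be detected after $T$ later tasks?
- Is it forgotten before or after task A?
- Does the attacker need to know the other examples?

We write $f\ll g$ for $f/g\to0$ and work under the following assumption.

**Assumption 1.** The quantities $d,p,\gamma,T$ may depend on $n$ in any way such that, as $n\to\infty$, we have $d/n\to0$, $n\gamma\to\infty$, $p\ge2n$ and $T\ge1$.

When $d/n\to0$, the condition $\gamma\ge1/\sqrt{nd}$ of Goldfarb and Hand (2025) implies $n\gamma\to\infty$. Define

$$a=1-\frac np,\qquad \kappa=1+\frac{p}{\gamma n^2},\qquad v_T=\sum_{k=0}^Ta^k-a^{2T},\qquad F_T=\left(1+\frac{4v_T}{\kappa\,a^{2T-1}}\right)^{-1/2}.$$

**Theorem 2.** *Under Assumption 1, the following hold.*

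*(a) $R(\hat\beta_T)-(1-a^T)^2\to0$ in probability.*

*(b) If $\kappa^2\ll\min(nT,p)$, then $\mathrm{Adv}_T=F_T+o(1)$.*

*(c) If $\kappa^2\gg\min(nT,p)$, then $\mathrm{Adv}_T\to1$.*

*(d) If $p\gg n$, an explicit attack has advantage $F_T+o(1)$. It uses only the model parameters, the two candidate examples and two predictions of $\hat\beta_T$.*

For $T\ll p/n$ the formula simplifies to $F_T=\sqrt{\kappa/(\kappa+4T)}+o(1)$. By (d), when $p\gg n$ the optimal advantage in (b) is attained without access to the weights or to the other $n-1$ examples. The following corollary makes (2) and (3) precise.

**Corollary 3.** *Suppose Assumption 1 holds, and let $T_*=\kappa+\kappa^2/n$.*

*(a) If $p\gg n$, then $\mathrm{Adv}_1=\sqrt{(p+\gamma n^2)/(p+5\gamma n^2)}+o(1)$.*

*(b) If $p\ll\gamma^2n^4$, then $\mathrm{Adv}_T\to1$ for $T\ll T_*$ and $\mathrm{Adv}_T\to0$ for $T\gg T_*$.*

*(c) If $p\gg\gamma^2n^4$, then $\mathrm{Adv}_T\to1$ for every choice of $T$.*

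If $n\ll p\ll\gamma^2n^4$, then $T_*\ll p/n$. For $T_*\ll T\ll p/n$, both the risk and the advantage tend to zero. If instead $p\gg\gamma^2n^4$ and $T\gg p/n$, then the risk tends to that of the null estimator and the advantage tends to one.

These results follow from a non-asymptotic estimate that makes no assumption on the distribution of the data. Let $\Psi(\mu)=2\Phi(\mu/2)-1$, where $\Phi$ is the standard normal distribution function. This is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

**Theorem 4.** *Let $n\ge8$, $p\ge2n$, $T\ge1$ and $L=\min(T,\lfloor p/n\rfloor)$. Take any two training sets, each with $n$ linearly independent inputs, whose minimum norm interpolants $h,h'$ are nonzero. Let $\phi$ be the angle between $h$ and $h'$, and let $\ell=|\log(\|h\|/\|h'\|)|$. For an absolute constant $C$,*

$$\left|d_{\mathrm{TV}}(\nu_h,\nu_{h'})-\Psi\!\left(a^T\sqrt{p/v_T}\,\sin\phi\right)\right|\le C\left(p^{-1/2}+p^{1/4}\phi+\frac{p\,\ell}{\sqrt{nL}}\right). \tag{5}$$

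*If $\ell>0$, then also*

$$d_{\mathrm{TV}}(\nu_h,\nu_{h'})\ge1-\frac{C\,nL}{p^2\min(\ell,1)^2}. \tag{6}$$

The main term in (5) is what one would obtain by shrinking $h$ by $a^T$ and adding Gaussian noise of variance $v_T\|h\|^2/p$ to each coordinate. The length of $h$ is not hidden in this way. Together, (5) and (6) show that the weights reveal it to relative precision of order $\sqrt{nL}/p$.

## 4 Discussion and Conclusion

We have shown that the memory of a task and the memory of its examples are governed by different amounts of overparameterization.

The thresholds have a geometric explanation. A later task adds to the weights the vector $O_th$, which has a random direction and is as long as $h$. Its component in any fixed direction has size $\|h\|/\sqrt p$. This hardly affects the risk, which is sensitive mainly to $d$ directions. However, one example moves $h$ by only about $\sqrt{R(h)/p}$. The factors of $\sqrt p$ cancel, and detectability depends on $R(h)/\|h\|^2\approx\kappa$. The risk is the sum of $\|h\|^2\approx1/(p\gamma)$ and a squared bias of about $1/(n\gamma)^2$, so this ratio stays near one until $p$ reaches $\gamma n^2$.

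One example also changes $\|h\|^2$ by a relative amount of about $\kappa/p$. Every later task reuses the examples and so writes this length into the weights again. Comparing $\kappa/p$ with the precision $\sqrt{nL}/p$ gives the thresholds $\gamma n^3$ and $\gamma^2n^4$.

The analysis has several limits. The rotations must be hidden, since an attacker who knows $O_T$ can check whether $(O_Tx)^\top\hat\beta_T=y$. Our guarantee is an average over the data and is weaker than differential privacy. We do not compute the advantage in general in the crossover window $\kappa^2\asymp\min(nT,p)$. The test behind Theorem 2(c) uses the other examples, and we have not determined what an attacker without them can achieve in that regime. It would also be useful to extend the results to permutations and to nonlinear models.

## Appendix A

Throughout, $C$ is an absolute constant that may change from line to line, and $n\ge8$, $p\ge2n$. Let $m_T=\sum_{k=0}^Ta^k$. Since $a^k\ge1/4$ for $k\le p/n$,

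$$L/4\le v_T\le m_T\le2L,\qquad m_T\le p/n,\qquad nL\le p. \tag{7}$$

We use four standard facts.

- **(F1)** If $\zeta$ has a symmetric unimodal density $f$ and $c>0$, then $d_{\mathrm{TV}}(\zeta,c\zeta+b)\le|c-1|+f(0)|b|$. Indeed, a shift costs $\Pr(|\zeta|\le|b|/2)$, and $f(x/c)/c\ge f(x)/c$ for $c\ge1$.
- **(F2)** If $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^m$ with $m\ge5$, then $d_{\mathrm{TV}}(\sqrt m\,\zeta,\mathcal N(0,1))\le8/(m-4)$ (Diaconis and Freedman, 1987).
- **(F3)** If $H$ is an $m\times k$ standard Gaussian matrix and $k/m\to0$, then $\|H^\top H/m-I\|\to0$ in probability (Vershynin, 2010, Corollary 5.35).
- **(F4)** Let $\Gamma$ be an $N\times N$ standard Wishart matrix with $m\ge N$ degrees of freedom, and let $H$ be a fixed $N\times k$ matrix of rank $k$. Then $(H^\top\Gamma^{-1}H)^{-1}$ is Wishart with $m-N+k$ degrees of freedom and scale $(H^\top H)^{-1}$ (Muirhead, 1982, Theorem 3.2.11).

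**Lemma 5.** *The transition kernel of (4) depends on the data only through $n$ and $\|h\|$. For $c>0$ and orthogonal $U$, the law $\nu_{cUh}$ is the image of $\nu_h$ under $cU$.*

*Suppose $\|h\|=1$. Let $r_t=\|\hat\beta_t\|^2$, and let $c_t$ be the cosine of the angle between $\hat\beta_{t-1}$ and $\hat\beta_t$. Then*

$$r_t=1+w_tr_{t-1},\qquad c_t\sqrt{r_tr_{t-1}}=w_tr_{t-1}+\omega_t\sqrt{r_{t-1}}. \tag{8}$$

*Here $\omega_t$ is the first coordinate, and $w_t$ is the sum of squares of the last $p-n$ coordinates, of a uniform unit vector independent of the past. Given the past and $(r_t,c_t)$, the direction of $\hat\beta_t$ is uniform among those at cosine $c_t$ from $\hat\beta_{t-1}$.*

**Proof.** Any two pairs $(P,h)$ with the same rank, the same $\|h\|$ and $Ph=h$ differ by an orthogonal map, which can be absorbed into $O_t$. Left invariance of the law of $O_t$ shows that the kernel commutes with orthogonal maps, and (4) is homogeneous in $h$. This proves the first two claims and the last.

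For (8), choose coordinates in which $h=e_1$ and $P$ projects onto the first $n$ coordinates. The vector $O_t^\top\hat\beta_{t-1}/\sqrt{r_{t-1}}$ is uniform on the sphere, and $O_t^\top\hat\beta_t=(I-P)O_t^\top\hat\beta_{t-1}+e_1$. Taking inner products gives (8). ∎

For $\|h\|=1$, invariance under orthogonal maps that fix $h$ gives

$$\hat\beta_T=Ah+B\,\Omega,\qquad A=\langle\hat\beta_T,h\rangle,\qquad B^2=r_T-A^2, \tag{9}$$

where $\Omega$ is uniform on the unit sphere of $h^\perp$ and independent of $(A,B)$.

**Lemma 6.** *Suppose $\|h\|=1$. Then:*

*(i) $\mathbb E r_T=m_T$ and $\mathrm{Var}(r_T)\le32nL^3/p^2$.*

*(ii) $\mathbb E\hat\beta_T=a^Th$ and $\mathrm{Cov}(\hat\beta_T)\preceq(6L/p)I$.*

*(iii) $\mathbb E|B^2/v_T-1|\le C/\sqrt p$.*

*(iv) $\mathbb E r_t^{-2}\le C(j+1)^{-2}$ for all integers $0\le j\le\min(t,p/n)$.*

**Proof.** The $w_t$ are independent copies of $w\sim\mathrm{Beta}(\frac{p-n}2,\frac n2)$, which has mean $a$ and variance at most $2n/p^2$.

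(i) The mean follows from (8), as does the recursion

$$\mathrm{Var}(r_t)=a^2\,\mathrm{Var}(r_{t-1})+\mathrm{Var}(w)\,\mathbb E r_{t-1}^2.$$

By (7), $V=\max_{t\le T}\mathrm{Var}(r_t)$ satisfies $V\le(4nL/p^2)(4L^2+V)$. Since $4nL/p^2\le1/2$, the bound follows.

(ii) Write $\hat\beta_t=a\hat\beta_{t-1}+\eta_t$, with martingale differences

$$\eta_t=O_th-\left(P_t-\tfrac npI\right)\hat\beta_{t-1}.$$

The two terms are uncorrelated, because replacing $O_t$ by $-O_t$ changes the sign of only the first. For unit vectors $f$ and $g$, polarization gives $\mathrm{Var}(f^\top P_tg)\le\mathrm{Var}(w)$. Hence

$$\mathbb E\langle f,\eta_t\rangle^2\le\frac1p+\frac{2n}{p^2}m_{t-1}\le\frac3p.$$

Summing with weights $a^{2(T-t)}$ and using (7) proves the claim.

(iii) By (i) and (ii),

$$\mathbb E|B^2-v_T|\le\mathbb E|r_T-m_T|+\mathbb E|A^2-a^{2T}|\le C\sqrt n\,L^{3/2}/p+C\sqrt{L/p}.$$

Divide by $v_T\ge L/4$ and use $nL\le p$.

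(iv) Unrolling (8) gives $r_t\ge(j+1)w_t\cdots w_{t-j+1}$. The claim follows from

$$\mathbb E w^{-2}=\frac{(p-2)(p-4)}{(p-n-2)(p-n-4)}\le e^{8n/p}.\qquad∎$$

**Lemma 7 (Change of Length).** *For $h\neq0$ and $\delta\in\mathbb R$,*

$$d_{\mathrm{TV}}(\nu_h,\nu_{e^{\delta/2}h})\le\frac{Cp\,|\delta|}{\sqrt{nL}}.$$

**Proof.** Take $\|h\|=1$. We shift the lengths gradually along the path while keeping every angle fixed.

**The density of one step.** Drop the index $t$, and write $r=r_{t-1}$, $s=r_t$ and $q=1-w-\omega^2$. The triple $(\omega^2,q,w)$ has the Dirichlet law with parameters $(\frac12,\frac{n-1}2,\frac{p-n}2)$. By (8),

$$w=\frac{s-1}r,\qquad \omega=c\sqrt s-\frac{s-1}{\sqrt r}.$$

The Jacobian of $(\log s,c)\mapsto(w,\omega)$ is $s^{3/2}/r$. So the density of $(\log s,c)$ given $r$ is

$$K(r;s,c)=C_{n,p}\,s^{3/2}\,r^{-1}\,w_+^{(p-n-2)/2}\,q_+^{(n-3)/2}.$$

The exponents of $w_+$ and $q_+$ exceed one, so $K$ is continuously differentiable. It is a probability density for every $r>0$, and it vanishes unless $1<s<r+1$ and $|c|\le1$. Therefore the derivatives of $\log K$ used below have conditional mean zero.

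**The scores.** Let $D_1=r\partial_r$ and $D_2=r\partial_r+s\partial_s$, with $c$ fixed. Direct differentiation gives

$$D_1w=-w,\qquad D_1q=w(1-\sqrt r\,\omega),\qquad D_2w=\frac1r,\qquad D_2q=-(\omega-r^{-1/2})^2.$$

Using $w=1-q-\omega^2$, we obtain

$$D_1\log K=\text{const}+\frac{n-3}2\cdot\frac{1-\omega^2-\sqrt r\,w\,\omega}{q},$$

$$D_2\log K=\frac12+\frac{p-n-2}{2rw}-\frac{n-3}2\cdot\frac{(\omega-r^{-1/2})^2}{q}.$$

The Dirichlet moments we need are

$$\mathrm{Var}\frac1q=\frac{2(p-2)(p-n+1)}{(n-3)^2(n-5)},\qquad \mathrm{Var}\frac1w=\frac{2n(p-2)}{(p-n-2)^2(p-n-4)},$$

$$\mathbb E\frac{\omega^2}{q^2}=\frac{p-2}{(n-3)(n-5)},\qquad \mathbb E\frac{\omega^4}{q^2}=\frac3{(n-3)(n-5)}.$$

Bounding the variance term by term, conditionally on $r$, gives

$$\mathbb E(D_1\log K)^2\le C\Big(\frac{p^2}n+rp\Big),$$

$$\mathbb E(D_2\log K)^2\le C\Big(\frac{p^2}{nr^2}+\frac pr+1\Big)\le C\Big(\frac{p^2}{nr^2}+n\Big). \tag{10}$$

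**The shift.** The joint density of $(\log r_t,c_t)_{t=1}^T$ is $f=\prod_tK(r_{t-1};r_t,c_t)$, with $r_0=1$. Let $\chi_t=(t-T+L)_+/L$, so that $\chi_0=0$ and $\chi_T=1$. Translate each $\log r_t$ by $\delta\chi_t$.

By Lemma 5, given the whole sequence $(r_t,c_t)$, the law of the direction of $\hat\beta_T$ depends only on the $c_t$. Thus one and the same Markov kernel sends $f$ to $\nu_h$ and sends the translate of $f$ to $\nu_{e^{\delta/2}h}$. The distance between these laws is therefore at most

$$\frac{|\delta|}2\int|\partial_\chi f|=\frac{|\delta|}2\,\mathbb E|Z|,\qquad Z=\sum_t\big(\chi_tD_2-(\chi_t-\chi_{t-1})D_1\big)\log K(r_{t-1};r_t,c_t).$$

The summands are martingale differences. For $t=T-L+j$ with $1\le j\le L$, Lemma 6 gives $\mathbb E r_{t-1}\le p/n$ and $\mathbb E r_{t-1}^{-2}\le C/j^2$. By (10),

$$\mathbb EZ^2\le C\sum_{j=1}^L\left[\frac{j^2}{L^2}\Big(\frac{p^2}{nj^2}+n\Big)+\frac{p^2}{nL^2}\right]\le C\Big(\frac{p^2}{nL}+nL\Big)\le\frac{Cp^2}{nL}.\qquad∎$$

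**Lemma 8 (Change of Direction).** *Let $h,h'$ be unit vectors at angle $\phi$, and let $\mu=a^T\sqrt{p/v_T}\sin\phi$. Then*

$$|d_{\mathrm{TV}}(\nu_h,\nu_{h'})-\Psi(\mu)|\le C\,(p^{-1/2}+p^{1/4}\phi).$$

**Proof.** We may assume $p^{1/4}\phi\le1$, so that $\phi\le1/2$. Choose coordinates with $h=e_1$ and $h'=e_1\cos\phi+e_2\sin\phi$. Both laws are invariant under orthogonal maps fixing $e_1$ and $e_2$. Their distance therefore equals the distance between the laws of the squared norm together with the first two coordinates.

By (9), under $\nu_h$ this triple is $(r_T,A,B\zeta)$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$, independent of $(r_T,A)$. Under $\nu_{h'}$ the last two entries are rotated by $\phi$. We make three replacements, each with a small cost in total variation.

**First replacement.** In both triples, replace $B\zeta$ by an independent $Y\sim\mathcal N(0,v_T/p)$. By (F1), (F2) and Lemma 6(iii), this costs $C/\sqrt p$. The triples become

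$$(r_T,\;A,\;Y)\qquad\text{and}\qquad\Big(r_T,\;\frac{A-Y_1\sin\phi}{\cos\phi},\;Y_1\Big),\qquad Y_1=A\sin\phi+Y\cos\phi.$$

**Second replacement.** Replace $Y_1$ by $Y_2=a^T\sin\phi+Y$ in both places. Condition on $(r_T,A)$ and apply (F1). By Lemma 6(ii) and (7), the cost is at most

$$C\phi^2+C\phi\sqrt{p/v_T}\;\mathbb E|A-a^T|\le C\phi.$$

Note that $Y_2$ is independent of the chain.

**Third replacement.** Replace $(A-Y_2\sin\phi)/\cos\phi$ by $A$. To bound the cost, condition on $Y_2$, $\hat\beta_{T-1}$ and $P_T$, which determine $r_T$. The vector $O_Th$ is then uniform on the unit sphere of the range of $P_T$. Hence

$$A=A_0+\|P_Th\|\,\zeta',\qquad A_0=\langle(I-P_T)\hat\beta_{T-1},h\rangle,$$

where $\zeta'$ has a symmetric unimodal density bounded by $C\sqrt n$. By (F1), the cost is at most

$$C\phi^2+C\sqrt n\;\mathbb E\,\frac{\phi^2|A_0|+\phi|Y_2|}{\|P_Th\|}.$$

We have $\mathbb E\|P_Th\|^{-2}=(p-2)/(n-2)$, $\mathbb EA_0^2\le\mathbb EA^2\le C$ and $\mathbb EY_2^2\le\phi^2+2L/p$. By the Cauchy–Schwarz inequality, the cost is at most $C(\phi^2\sqrt p+\phi\sqrt L)$.

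**Conclusion.** The remaining triples $(r_T,A,Y)$ and $(r_T,A,Y_2)$ are at distance exactly $\Psi(\mu)$. This proves the lemma when $L\le\sqrt p$.

If $L>\sqrt p$, apply that case at time $\lfloor\sqrt p\rfloor$. At that time the distance is at most $C(p^{-1/2}+p^{1/4}\phi)$. The two chains have the same kernel, so the distance does not increase afterwards. Since also $\Psi(\mu)\le\mu\le2p^{1/4}\phi$, the lemma follows. ∎

**Proof of Theorem 4.** For (5), rescale $h'$ to the length of $h$ using Lemma 7, and then apply Lemma 8.

For (6), suppose $\|h'\|=e^\ell\|h\|$, and test whether $\|\hat\beta_T\|^2$ exceeds $e^\ell m_T\|h\|^2$. By Chebyshev's inequality, the two error probabilities sum to at most

$$\frac{2\,\mathrm{Var}(r_T)}{m_T^2(1-e^{-\ell})^2}.$$

Now use Lemma 6(i) and (7). ∎

From here on, Assumption 1 is in force. We write $f\simeq g$ for $f=(1+o_P(1))g$, and $o_P$ terms for vectors and matrices refer to the Euclidean and operator norms. Let

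$$\lambda=1+p\gamma,\qquad\rho=\frac n{p-n},\qquad\sigma^2=\frac\kappa\lambda,\qquad\bar h=\frac{\rho}{1+\lambda\rho}W\theta.$$

Note that $\lambda\rho\ge n\gamma\to\infty$, $\sigma\to0$ and $\kappa/p\to0$.

**Lemma 9 (Single-Task Estimator).** *Let $\hat h$ be the minimum norm interpolant of $N\in\{n-1,n\}$ examples. Then*

$$\|\hat h\|^2\simeq\frac1{a\lambda},\qquad R(\hat h)\simeq\frac{\sigma^2}a.$$

*If $p\gg n$, then also $\|\Sigma^{1/2}(\hat h-\bar h)\|=o_P(\sigma)$.*

**Proof.** Use an orthonormal basis that begins with the columns of $W/\sqrt{p\gamma}$, and split $\hat h=(h_1,h_2)\in\mathbb R^d\times\mathbb R^{p-d}$. By Gaussian conditioning, the data can be written as

$$X=[\sqrt\lambda\,G,\;X_2],\qquad\mathbf y=\sqrt\lambda\,Gb+\lambda^{-1/2}g,\qquad b=\frac{\sqrt{p\gamma}}\lambda\,\theta,$$

where $G$, $X_2$ and $g$ are independent with standard Gaussian entries.

Let $H=[G,g]$ and $M=H^\top(X_2X_2^\top)^{-1}H$. By (F4), $M=(H^\top H)^{1/2}\Gamma^{-1}(H^\top H)^{1/2}$, where $\Gamma$ is standard Wishart of size $d+1$ with $p-N+1$ degrees of freedom. By (F3), $M=\rho(I+o_P(1))$.

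Let $\psi=(\sqrt\lambda(b-h_1),\lambda^{-1/2})$. Interpolation means $X_2h_2=H\psi$. Thus

$$\|h_2\|^2=\psi^\top M\psi\simeq\rho\|\psi\|^2,\qquad R(\hat h)=\|\psi\|^2+\|h_2\|^2.$$

The vector $h_1$ minimizes $\|h_1\|^2+\psi^\top M\psi$. In block notation, this gives $b-h_1=(I+\lambda M_{11})^{-1}(b-M_{12})$. Since $\sqrt\lambda\,b=(1+o(1))\theta$,

$$\sqrt\lambda\,(b-h_1)=\frac{\theta+o_P(1)}{\lambda\rho}+o_P(\lambda^{-1/2}).$$

Next, $1/(\lambda\rho^2)=(1+o(1))a^2p/(\gamma n^2)$, and $(1-a^2)p/(\gamma n^2)\le2/(n\gamma)\to0$. Hence $\lambda^{-1}+(\lambda\rho)^{-2}=(1+o(1))\sigma^2$, and so

$$\sqrt\lambda\,(b-h_1)=\frac\theta{\lambda\rho}+o_P(\sigma),\qquad\|\psi\|^2\simeq\sigma^2. \tag{11}$$

It follows that $R(\hat h)\simeq(1+\rho)\sigma^2=\sigma^2/a$. Also $\lambda\|h_1\|^2\simeq1$ and $\lambda\|h_2\|^2\simeq\rho\kappa=\rho+o(1)$, which gives the claim on $\|\hat h\|^2$.

Finally, $\bar h=(\bar h_1,0)$ with $b-\bar h_1=b/(1+\lambda\rho)$. By (11), $\sqrt\lambda\,\|h_1-\bar h_1\|=o_P(\sigma)$. If $p\gg n$, then $\rho\to0$ and $\|h_2\|=o_P(\sigma)$ as well. ∎

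Let $h_-$ be the interpolant of the $n-1$ examples common to $S$ and $S'$. Let $X_-$ be their data matrix, and let $Q$ project onto its kernel. Define

$$\epsilon=y-x^\top h_-,\qquad\xi=\epsilon/\sqrt{R(h_-)},$$

and define $\epsilon',\xi'$ in the same way from $(x',y')$. Given the common examples, $\xi$ and $\xi'$ are independent standard Gaussians.

**Lemma 10 (Replacing One Example).** *The angle $\phi$ and the log ratio $\ell$ of $h$ and $h'$ satisfy*

$$\phi^2\simeq\frac\kappa{ap}(\xi^2+\xi'^2),\qquad\ell\simeq\frac\kappa{2ap}|\xi^2-\xi'^2|.$$

**Proof.** We have

$$h=h_-+\Delta,\qquad\Delta=\epsilon\,\frac{Qx}{\|Qx\|^2}, \tag{12}$$

because the right side interpolates all $n$ examples and lies in their span. Likewise $h'=h_-+\Delta'$. Both increments are orthogonal to $h_-$.

Write $X_-=ZW^\top+U$, where $Z$ and $U$ hold the latent features and the noise. From $X_-Q=0$ we get $W^\top Q=-(Z^\top Z)^{-1}Z^\top UQ$. Therefore

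$$\mathbb E\|QWz\|^2=\mathbb E\|W^\top Q\|_F^2\le p\,\mathbb E\,\mathrm{tr}(Z^\top Z)^{-1}=\frac{pd}{n-d-2}=o(p).$$

The projection $Q$ has rank $p-n+1$ and is independent of the noise vectors $u,u'$ of the two candidates. So

$$Qx=Qu+o_P(\sqrt p),\qquad\|Qx\|^2\simeq ap,\qquad\langle Qx,Qx'\rangle=o_P(p), \tag{13}$$

and the same holds with $x$ and $x'$ exchanged. By Lemma 9,

$$\frac{\|\Delta\|^2}{\|h_-\|^2}\simeq\frac{\kappa\,\xi^2}{ap},\qquad\frac{\|h-h'\|^2}{\|h_-\|^2}\simeq\frac{\kappa(\xi^2+\xi'^2)}{ap}.$$

The claim on $\ell$ follows from $\|h\|^2=\|h_-\|^2+\|\Delta\|^2$, its analogue for $h'$, and $\kappa/p\to0$. Here we use that $\xi^2-\xi'^2$ has a fixed law with no atom at zero. The claim on $\phi$ follows from

$$\|h-h'\|^2=(\|h\|-\|h'\|)^2+4\|h\|\|h'\|\sin^2(\phi/2),$$

in which the first term on the right is only $O_P(\kappa^2/p^2)\|h_-\|^2$. ∎

**Proof of Theorem 2(a) (Task A Risk).** Decompose the prediction error on a test example as

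$$y-x^\top\hat\beta_T=(1-a^T)y+a^T(y-x^\top h)-x^\top(\hat\beta_T-a^Th).$$

The triangle inequality in $L^2$ gives

$$\Big|\sqrt{R(\hat\beta_T)}-(1-a^T)\Big|\le\sqrt{R(h)}+\|\Sigma^{1/2}(\hat\beta_T-a^Th)\|.$$

The first term on the right is $o_P(1)$ by Lemma 9. By Lemmas 6(ii) and 9, the second has conditional mean square at most

$$\frac{6L}p\,\|h\|^2\,\mathrm{tr}\,\Sigma=6L\|h\|^2(1+d\gamma)=O_P\Big(\frac1{n\gamma}+\frac dn\Big).\qquad∎$$

**Proof of Theorem 2(b) and (c) (Optimal Advantage).** Note that $nL$ is within a factor of two of $\min(nT,p)$.

In case (b), $\kappa/\sqrt{nL}\to0$. By Lemma 10 and $nL\le p$, both $p^{1/2}\phi^2$ and $p\ell/\sqrt{nL}$ are $O_P(\kappa/\sqrt{nL})$. So the error in (5) is $o_P(1)$. Let $s_T^2=\kappa a^{2T-1}/v_T$. Since $\mu\Psi'(\mu)$ is bounded, Lemma 10 gives

$$d_{\mathrm{TV}}(\nu_h,\nu_{h'})=\Psi\big(s_T\sqrt{\xi^2+\xi'^2}\big)+o_P(1).$$

All terms are bounded, so we may take expectations. Let $\xi''$ be a third independent standard Gaussian. The ratio $\xi''/\sqrt{\xi^2+\xi'^2+\xi''^2}$ is uniform on $[-1,1]$, and therefore

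$$\mathbb E\,\Psi\big(s_T\sqrt{\xi^2+\xi'^2}\big)=\Pr\Big(|\xi''|\le\frac{s_T}2\sqrt{\xi^2+\xi'^2}\Big)=\frac{s_T}{\sqrt{4+s_T^2}}=F_T. \tag{14}$$

In case (c), Lemma 10 gives $\ell\to0$ and $p^2\ell^2/(nL)\to\infty$ in probability. The claim follows from (6). ∎

**Proof of Theorem 2(d) (Two-Query Attack).** Let $x_\perp,x'_\perp$ be the components of $x,x'$ orthogonal to the range of $W$. Let $\bar\epsilon=y-x^\top\bar h$ and $\bar\epsilon'=y'-x'^\top\bar h$. The attacker queries the model at $x_\perp$ and $x'_\perp$, and guesses $S$ if

$$\langle f,\hat\beta_T\rangle>\frac{a^T}2(\bar\epsilon^2-\bar\epsilon'^2),\qquad f=\bar\epsilon\,x_\perp-\bar\epsilon'x'_\perp.$$

By symmetry, it suffices to analyze the case in which $S$ was used. Here $a\to1$.

**The signal.** Condition on the common examples and apply the last claim of Lemma 9. Since $\bar h$ lies in the range of $W$, each of $\bar\epsilon-\epsilon$, $\bar\epsilon'-\epsilon'$, $x_\perp^\top h_-$ and $x'^\top_\perp h_-$ is $o_P(\sigma)$. In particular, $\bar\epsilon=\sigma(\xi+o_P(1))$ and $\bar\epsilon'=\sigma(\xi'+o_P(1))$.

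Both $x_\perp$ and $Qu$ are obtained from $u$ by removing $o(p)$ dimensions. Hence $x_\perp=Qx+o_P(\sqrt p)$ by (13), and likewise for $x'$. Now (12) and (13) give $x_\perp^\top h=\sigma(\xi+o_P(1))$ and $x'^\top_\perp h=o_P(\sigma)$. Therefore

$$\langle f,h\rangle-\tfrac12(\bar\epsilon^2-\bar\epsilon'^2)\simeq\tfrac12\sigma^2(\xi^2+\xi'^2),\qquad\|f\|^2\simeq p\,\sigma^2(\xi^2+\xi'^2).$$

**The noise.** We have $\|h\|^2\simeq1/\lambda$, so the cosine between $f$ and $h$ is $O_P(\sqrt{\kappa/p})=o_P(1)$. By (9), Lemma 6(ii) and (iii), and (F2),

$$\langle f,\hat\beta_T\rangle=a^T\langle f,h\rangle+\sqrt{v_T/p}\;\|f\|\,\|h\|\,(\zeta+o_P(1)),$$

where $\zeta$ is independent of the data and converges in law to $\mathcal N(0,1)$.

The guess is thus correct exactly when

$$\zeta+o_P(1)>-(1+o_P(1))\,\frac{s_T}2\sqrt{\xi^2+\xi'^2}.$$

Along any subsequence on which $s_T$ converges in $[0,\infty]$, this event has probability $\mathbb E\,\Phi\big(\frac{s_T}2\sqrt{\xi^2+\xi'^2}\big)+o(1)$. By (14), the advantage is $F_T+o(1)$. ∎

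**Proof of Corollary 3.** It suffices to prove each claim along a further subsequence of any given subsequence.

(a) Since $v_1\to1$, we have $F_1=\sqrt{\kappa/(\kappa+4)}+o(1)$, which is the stated value. If $\kappa$ is bounded, apply Theorem 2(b). If $\kappa\to\infty$, then $F_1\to1$, and Theorem 2(d) applies.

(b) The condition $p\ll\gamma^2n^4$ is equivalent to $\kappa^2\ll p$. If $T\gg T_*$, then Theorem 2(b) applies, and $v_T\ge Ta^T$ gives $F_T^2\le\kappa/(4T)\to0$.

If $T\ll T_*$, we may assume that $T\ll\kappa^2/n$ or $T\ll\kappa$. In the first case, apply Theorem 2(c). In the second case, $\kappa\to\infty$, so $p\gg n$ and $T\ll\kappa\ll p/n$. Then $F_T\to1$, and Theorem 2(d) applies.

(c) Here $\kappa^2\gg p$, so Theorem 2(c) applies for every $T$. ∎
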